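# On the Optimal Learning Rate of Out-of-distribution Detection under AUC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out-of-distribution (OOD) detection asks a model trained only on in-distribution (ID) data to rank OOD data below ID data. Fang et al. (2024) proved that, under realizability and bounded densities, this task is learnable under AUC at a rate close to $n^{-1/2}$. This paper determines how far that rate can be improved. The answer is governed by how fast the VC dimension grows when one takes unions of $k$ sublevel sets of the ranking functions. First, we turn a set shattered by such unions into a lower bound for every algorithm. Then, we give a matching algorithm that needs no density assumption on the ID data. Under a regularity condition on the growth function, the optimal rate is the reciprocal of its inverse. Lastly, we compute the rate for common spaces. It is $1/n$ for linear scores in dimensions two and three, $(\log\log n)/n$ for planar decision trees, and $(\log n)/n$ for linear scores and ReLU networks in dimension at least four. In all these examples, an algorithm whose outputs have bounded VC dimension cannot beat $(\log n)/n$.

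## 1 Introduction

A deployed classifier often meets inputs from classes that it never saw in training. OOD detection tries to flag these inputs. Most detectors compute a score and are evaluated by AUC, the probability that an ID point receives a higher score than an OOD point.

Fang et al. (2024) built a PAC theory for this task. One of their main positive results concerns the *density-based space*, where the equal mixture of the ID and OOD distributions has density between $1/b$ and $b$ with respect to a known measure $\mu$. Suppose that some function in a ranking function space $\mathcal R$ of finite VC dimension has AUC one. Under mild further assumptions, they reach AUC $1-O(n^{-(1-\theta)/2})$ from $n$ ID samples, for every $\theta\in(0,1)$.

Results on learning from positive examples improve this to $\widetilde O(1/n)$ (Lee et al., 2026). These bounds pass through a classifier and depend on $\mathcal R$ only through its VC dimension. They do not say whether the supervised rate $1/n$ is attainable, or whether AUC behaves differently from risk. This leads to our question:

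> *Given a ranking function space, what is the best possible AUC learning rate in the density-based space, and which property of the space determines it?*

**Main Results.** Let $v(k)$ be the largest VC dimension of the $k$-fold unions of sublevel sets through a fixed point. We show that every algorithm loses $\Omega(1/k)$ in AUC until $n$ is of order $v(k)$ (Theorem 1). We then give an algorithm that meets this bound (Theorem 3).

These results lead to a classification of all spaces of finite VC dimension (Theorem 4). Either the optimal rate is $O(n^{-2})$, or it lies between $1/n$ and $(\log n)/n$. In the second case it is $1/n$ if and only if $v(k)=O(k)$. Whenever $v(k)/k$ is nondecreasing up to a constant factor,
$$\text{optimal AUC rate}\ \asymp\ \frac1{\min\{k:\ v(k)\ge n\}}.$$
Theorems 5 and 6 give the following tight rates. With labeled data from both classes, all three rows would be $O(1/n)$.

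| Ranking function space | Optimal rate of $1-\mathrm{AUC}$ |
|---|---|
| Linear scores on $\mathbb R^2$ or $\mathbb R^3$ | $1/n$ |
| Planar decision trees with a fixed budget of at least six leaves | $(\log\log n)/n$ |
| Linear scores or ReLU networks on $\mathbb R^p$, $p\ge4$ | $(\log n)/n$ |

**Implications of the Theory.** (i) For the network-based spaces of Fang et al., in input dimension at least four, the rate can be improved to $(\log n)/n$ and no further. (ii) In the first two rows, an optimal detector needs capacity $n^{1-o(1)}$, although a small model has perfect AUC (Theorem 2). (iii) The rates in the table survive if we keep only the upper bound on the OOD density. Without a lower density bound, the classifier of Lee et al. (2026) gives $\widetilde O(n^{-1/2})$.

## 2 Learning Setups

### 2.1 Problem Setting and Concepts

Write $P$ and $Q$ for the ID and OOD marginal distributions on the feature space $\mathcal X$. An algorithm $\mathbf A$ receives $S\sim P^n$ and outputs a ranking function $r:\mathcal X\to\mathbb R$. Its loss is
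$$L(r;P,Q)=1-\mathrm{AUC}(r;P,Q)=\iint \ell_r(y,x)\,dP(y)\,dQ(x),$$
where $\ell_r(y,x)=\mathbf 1_{r(y)<r(x)}+\frac12\mathbf 1_{r(y)=r(x)}$. Note that $\ell_r(y,x)+\ell_r(x,y)=1$. Our upper bounds ignore the ID labels and our lower bounds use a constant label, so the number of ID classes plays no role.

**Regions and Realizability.** The *regions* of a nonempty ranking function space $\mathcal R$ are the sets $\{r\le\tau\}$ and $\{r<\tau\}$, for $r\in\mathcal R$ and $\tau\in\mathbb R$. Let $\mathcal O$ be the family of regions. A set $H$ *separates* $(P,Q)$ if $P(H)=0$ and $Q(H)=1$. The pair is *realizable* if some $r\in\mathcal R$ has AUC one. This holds exactly when some region separates it (Appendix A).

Throughout, we assume $d:=\mathrm{VC}(\mathcal O)<\infty$. This follows from the assumption $\mathrm{VC}[\phi\circ\mathcal R]<\infty$ of Fang et al., where $\phi\circ\mathcal R=\{(x,x')\mapsto\mathbf 1_{r(x)>r(x')}:r\in\mathcal R\}$.

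**Domain Spaces.** Let $\mu$ be a probability measure and let $b\ge2$. We use two spaces.

- The *density-based space* consists of the realizable pairs with $\frac12(P+Q)=f\mu$ for some $f$ satisfying $1/b\le f\le b$.
- The larger *one-sided space* consists of the realizable pairs with $Q\le2b\mu$. Here $P$ need not have a density.

The first is the setting of Fang et al. (2024, Section 5.3). They allow any finite $\mu$, and normalizing it replaces $b$ by at most $b^2$.

### 2.2 Optimal Rates under AUC

**Definition 1 (Optimal Rate).** The optimal rate for $\mathcal R$ and $b$ is
$$\mathcal E_n=\sup_\mu\ \inf_{\mathbf A}\ \sup_{(P,Q)}\ \mathbb E_{S\sim P^n}L(\mathbf A(S);P,Q),$$
where $(P,Q)$ ranges over the density-based space and an empty supremum is zero. The algorithm knows $\mu$, may be randomized, and may output any ranking function. We write $\mathcal E_n^+$ for the same quantity in the one-sided space, so $\mathcal E_n\le\mathcal E_n^+$.

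The letters $c$ and $C$ denote positive universal constants that may change from line to line. Constants in $\asymp$, $O$ and $\Omega$ may depend on $\mathcal R$ and $b$ unless stated otherwise. As is customary in VC theory, we assume that the suprema and selections below are measurable. This is automatic for countable families.

### 2.3 Union Dimension and Stars

For a family $\mathcal G$, let $\mathcal G^k$ consist of the unions of at most $k$ members, including the empty set. For $z\in\mathcal X$, let $\mathcal O_z=\{G\in\mathcal O:z\in G\}$.

**Definition 2 (Union Dimension).** For positive integers $k$ and $n$, set
$$v(k)=\sup_{z\in\mathcal X}\mathrm{VC}(\mathcal O_z^k),\qquad \Lambda_n=\sup_{k\ge1}\frac{\min\{n,v(k)\}}{k}.$$

The point $z$ appears because a separating region has $\mu$-measure at least $1/(2b)$, so a bounded number of points meets all candidates. Sauer's lemma gives $1\le v(k)\le Cdk\log(2k)$, and hence $1\le\Lambda_n\le Cd\log(2n)$.

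**Definition 3 (Stars).** A *star* consists of a finite set $W$, points $z,z'$, and regions $G_y$ for $y\in W$ that contain $z$ and omit $z'$. We require either $G_y\cap W=\{y\}$ for all $y$, or $G_y\cap W=W\setminus\{y\}$ for all $y$. We say that $\mathcal R$ *has large stars* if $|W|$ can be arbitrarily large.

## 3 Impossibility Theorems for Fast Rates

We first give a lower bound for all algorithms, and then one for algorithms of bounded capacity.

### 3.1 Impossibility Theorem for All Algorithms

**Theorem 1.** *There is a universal constant $c_0>0$ such that, for all positive integers $n$ and $k$,*
$$n\le c_0\min\{1,b/d\}\,v(k)\quad\Longrightarrow\quad \mathcal E_n\ge10^{-4}\min\{1,b/k\}.$$

The difficulty is that $v(k)$ concerns unions of $k$ regions, while a domain has only one. The lower density bound forces ID data to appear in the other $k-1$ regions, and this could reveal the true one. We overcome this in two steps. Shattering yields, for a typical point, a well-spread random region through that point. Finite VC dimension then forces two independent copies of this region to overlap very little. Removing such a region from the ID support is therefore almost undetectable.

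### 3.2 Impossibility Theorem for Bounded Capacity

Fang et al. require the output to lie in $\mathcal R$. The next theorem shows that this costs a full logarithm, even if the output space grows almost linearly with $n$. For comparison we also record the rate under risk. The risk of a classifier that rejects the set $B$ is $P(B)+Q(\mathcal X\setminus B)$.

**Theorem 2.** *Suppose that $v$ is unbounded. For $\theta\in(0,1)$ and $n\ge n_0(\theta)$, there is a measure $\mu$ whose density-based space has the following properties.*

1. *If $\mathbf A$ takes values in a space $\mathcal R'$ with $\mathrm{VC}[\phi\circ\mathcal R']\le n^{1-\theta}$, then its worst-case expected loss is at least $c\min\{1,\theta b(\log n)/n\}$.*
2. *Every algorithm that outputs a classifier has worst-case expected risk at least $c\,\theta(\log n)/n$.*

*Conversely, for every $\mu$, expected loss $Cb^2d\log(2n)/n$ is attainable with outputs in $\mathcal R$, and the same bound is attainable under risk.*

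The converse is the standard minimum-volume argument (Liu et al., 2002; see also Lee et al., 2026). Thus, when $v$ is unbounded, $(\log n)/n$ is the exact rate in the AUC theorem of Fang et al.

## 4 When OOD Detection Can Be Fast

We now construct an algorithm that matches Theorem 1, and then combine the two bounds.

### 4.1 An Algorithm for the One-sided Space

Fix a family $\mathcal G$ of finite VC dimension. Given a sample $T$, start from $B_0(T)=\emptyset$. At step $j$, consider the members of $\mathcal G\cup\{\emptyset\}$ that contain no point of $T$. Choose one, $G_j$, for which $\mu(G_j\setminus B_{j-1}(T))$ is at least half of the supremum. Set
$$B_j(T)=B_{j-1}(T)\cup G_j,\qquad \kappa_T(x)=\inf\{j:x\in B_j(T)\}\in\{1,2,\dots,\infty\}.$$
Run this procedure on each of the subsamples $T_1,\dots,T_M$ of $S$ used by Hanneke (2016a), recalled in Appendix A. Let $\kappa$ be the pointwise median of $\kappa_{T_1},\dots,\kappa_{T_M}$, and output $r=-1/\kappa$. Points that are covered early receive low scores.

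**Theorem 3.** *If a member of $\mathcal G$ separates $(P,Q)$ and $Q\le2b\mu$, then*
$$\mathbb E\,L(r;P,Q)\le C\sup_{k\ge b}\ \frac bk\,\min\Big\{1,\frac{\mathrm{VC}(\mathcal G^k)}n\Big\}.$$

With $\mathcal G=\mathcal O$, the algorithm does not need to know $b$, and its expected loss is at most $Cbd\log(2n)/n$.

### 4.2 Characterization of the Optimal Rate

**Condition 1 (Regular Growth).** There is a constant $C_0$ such that $v(j)/j\le C_0\,v(k)/k$ whenever $j\le k$.

**Theorem 4.** *Let $d<\infty$ and $b\ge2$.*

1. *If $\mathcal R$ does not have large stars, then $\mathcal E_n=O(n^{-2})$. Some such spaces have $\mathcal E_n\asymp n^{-2}$.*
2. *If $\mathcal R$ has large stars, then $\mathcal E_n=\Omega(1/n)$ and*
$$\max_{m\le n}\,m\,\mathcal E_m\ \asymp\ n\,\mathcal E_n^+\ \asymp\ \Lambda_n .$$
*In particular, $\mathcal E_n\asymp1/n$ **if and only if** $v(k)=O(k)$.*
3. *If Condition 1 holds, then*
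$$\mathcal E_n\ \asymp\ \mathcal E_n^+\ \asymp\ \frac1{\min\{k:v(k)\ge n\}}.$$

The second part needs no regularity. It determines $\mathcal E_n^+$ at every $n$, and it determines the best bound $\mathcal E_n\le\psi(n)/n$ with $\psi$ nondecreasing, both up to constants. The first two parts also show that no optimal rate lies strictly between $n^{-2}$ and $n^{-1}$.

## 5 Connecting Theory to Practice

### 5.1 Linear Scores and Neural Networks

Fang et al. study two kinds of network-based spaces. One consists of the scalar-valued fully-connected ReLU networks of a fixed architecture. The other applies the maximum-softmax, temperature-scaled or energy score to networks with at least two outputs.

**Theorem 5.** *Let $\mathcal X=\mathbb R^p$.*

1. *For linear scores with $p\in\{2,3\}$, we have $\mathcal E_n\asymp\min\{1,b/n\}$ with universal constants.*
2. *For linear scores with $p\ge4$, we have $\mathcal E_n\asymp(\log n)/n$. If also $b\ge p$, then for all $n$, with universal constants,*
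$$\mathcal E_n\asymp\min\Big\{1,\ \frac{bp}n\log\Big(2+\frac np\Big)\Big\}.$$
3. *For every network-based space with $p\ge4$, we have $\mathcal E_n\asymp(\log n)/n$.*

*The same statements hold for $\mathcal E_n^+$.*

### 5.2 Decision Trees

The measure in Theorem 1 is discrete and depends on $n$. The next theorem shows that an intermediate rate occurs for one fixed, continuous measure.

**Theorem 6.** *Let $\mathcal X=[-1,1)\times[0,1)$ and fix $J\ge6$. Let $\mathcal R$ consist of the real-valued decision trees with axis-parallel splits and at most $J$ leaves. Then*
$$\mathcal E_n\asymp\mathcal E_n^+\asymp\frac{\log\log n}n .$$
*The lower bound holds with $\mu$ equal to the uniform measure on $\mathcal X$.*

## 6 Discussion

**Differences between Risk and AUC.** A sample can leave polynomially many empty regions of mass about $(\log n)/n$, any one of which might contain OOD data. A classifier pays either for accepting the true one or for rejecting the others. A ranking function can put all of them at the bottom, and then it pays only the product of two small masses. To do so it must remember where they are, which explains Theorem 2. The strategy fails when these regions cover a constant fraction of the space. The union dimension measures the scale at which this happens.

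**Scope of the Results.** The rate $\mathcal E_n$ is a worst case over $\mu$, and a particular measure may be easier. Without Condition 1, we determine the running maximum of $n\mathcal E_n$ but not always its individual values. Without large stars, the rate may be faster than $n^{-2}$. We make no claim of computational efficiency.

## 7 Related Work

**OOD Detection Theory.** Fang et al. (2024) formulate the density-based space and learnability under AUC. Garov and Chaudhuri (2025) study uniform and non-uniform learnability under risk. Clémençon and Thomas (2018) study anomaly ranking through mass-volume curves, where the target is the ordering given by the ID density.

**Learning from Positive Examples.** Without a reference measure, improper learnability is governed by the VC dimension of the whole intersection closure (Natarajan, 1987; Kivinen, 1995). Ben-David et al. (2026) characterize the proper case. By De Morgan's laws, $v(k)$ measures the $k$-th stage of this closure. With a reference distribution, Lee et al. (2026) reach classification error $\epsilon$ from $\widetilde O(d/\epsilon^2)$ samples under an upper density bound, and from $\widetilde O(d/\epsilon)$ samples under two-sided bounds. They need only sample access to that distribution. Mansouri and Ben-David (2025) prove an $\Omega(d/\epsilon)$ lower bound for classification from positive and unlabeled data. We know of no earlier characterization of the AUC rate.

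**PQ Learning and Optimal PAC Learning.** Greedy removal of suspicious regions comes from Goldwasser et al. (2020), and Lee et al. (2026) use a similar iteration. Kalai and Kanade (2021) obtain a $d(\log n)/n$ bound for an abstention loss. Our analysis reads AUC through the average covering time, which is the objective of min-sum set cover (Feige et al., 2004). The subsampling scheme is due to Hanneke (2016a). Coupon-collector constructions like the one behind Theorem 2 are standard (Auer and Ortner, 2007).

**Unions, Nets and Spread Measures.** The union dimensions of halfspaces are due to Blumer et al. (1989), Dobkin and Gunopulos (1995), and Csikós et al. (2019). The $\log\log$ factor for rectangles is known from $\epsilon$-nets (Aronov et al., 2010; Pach and Tardos, 2013), and Appendix G borrows its geometry from that literature. Spread measures and their second-moment analysis come from threshold theory (Frankston et al., 2021; Mossel et al., 2022). Lemma 1 is related to the overlap bound for two independent empirical risk minimizers in Aden-Ali et al. (2024).

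## 8 Conclusions and Future Works

Finite VC dimension makes OOD detection learnable in the density-based space, and the union dimension determines how fast it can be learned under AUC. Three questions remain open: whether the factor $\min\{1,b/d\}$ in Theorem 1 can be removed, which quantity gives the rate for a fixed $\mu$, and when the optimal rate can be reached in polynomial time.

## Appendix A. Notations and Known Results

The *trace* of $G$ on a finite set $W$ is $G\cap W$. For $|W|=m$ and $z\notin W$, define
$$\mu_{z,W}=\tfrac12\delta_z+\tfrac12\mathrm{Unif}(W),\qquad \rho_r(x)=\frac1m\sum_{y\in W}\ell_r(y,x).$$
Then $0\le\rho_r\le1$ and $\sum_{x\in W}\rho_r(x)=m/2$. For $\mu=\mu_{z,W}$ and distributions on $W\cup\{z\}$, the density condition reads
$$(P+Q)(z)\in[1/b,b],\qquad m\,(P+Q)(y)\in[1/b,b]\quad(y\in W).\tag{1}$$

We use four known results. Below, $S\sim P^n$ and $\mathcal G$ has VC dimension at most $u$, where $u\ge1$.

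**Fact 1** (Sauer's lemma; see Blumer et al., 1989). On $m$ points, $\mathcal G$ has at most $(m+1)^u$ traces, and at most $(em/u)^u$ if $m\ge u$. Consequently, given $s$ families of VC dimension at most $u$, the unions of one member from each have VC dimension at most $Cus\log(2s)$.

**Fact 2** (Haussler and Welzl, 1987; Blumer et al., 1989). We have
$$\mathbb E\sup\{P(G):G\in\mathcal G,\ G\cap S=\emptyset\}\le Cu\log(2n)/n.$$
For every probability measure and $\epsilon\in(0,1)$, some set of at most $C(u/\epsilon)\log(2/\epsilon)$ points meets all members of $\mathcal G$ of measure at least $\epsilon$.

**Fact 3** (Hanneke, 2016a, main theorem and its proof, with the empty set as target). For each $n$ there is an odd number of index sets, depending only on $n$, whose subsamples $T_1,\dots,T_M$ of $S$ have the following property. Suppose $\emptyset\in\mathcal G$, and let $T\mapsto B(T)\in\mathcal G$ be any fixed rule with $B(T)\cap T=\emptyset$. With probability at least $1-\delta$, the points lying in a majority of the sets $B(T_i)$ have $P$-measure at most $C(u+\log(1/\delta))/n$.

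The *star number* of $\mathcal G$ is the largest $m$ for which there are $G_0,\dots,G_m\in\mathcal G$ and distinct points $y_1,\dots,y_m$ with $(G_i\triangle G_0)\cap\{y_1,\dots,y_m\}=\{y_i\}$ for all $i\ge1$.

**Fact 4** (Hanneke and Yang, 2015; Hanneke, 2016b). Let $\mathcal G$ have star number at most $\mathfrak s$, where $\mathfrak s\ge1$.

- (a) For $G_0\in\mathcal G$ and $t>0$, the union of the sets $G\triangle G_0$ with $G\in\mathcal G$ and $\mu(G\triangle G_0)\le t$ has $\mu$-measure at most $\mathfrak st$.
- (b) Suppose that some member of $\mathcal G$ is $P$-null. With probability at least $1-\delta$, every member disjoint from $S$ has $P$-measure at most $C(\mathfrak s+\log(1/\delta))/n$.

We also verify two remarks from Section 2. If $r$ has AUC one, then $\tau=\operatorname{ess\,sup}_Q r$ is finite and $r\ge\tau$ holds $P$-almost surely. Moreover, $P$ and $Q$ cannot both charge $\{r=\tau\}$. Hence $\{r\le\tau\}$ or $\{r<\tau\}$ separates $(P,Q)$. The converse is immediate.

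Next, if $\mathrm{VC}[\phi\circ\mathcal R]\le u$, then $\mathcal R$ induces at most $(m^2+1)^u$ weak orders on $m$ points. Each has at most $m+1$ sublevel sets, so $d<\infty$.

## Appendix B. Proof of Theorem 1

We begin with a bound on the overlap of two spread random sets.

**Lemma 1.** *Let $G,G'$ be i.i.d. random members of a family of VC dimension at most $d$ on a finite set, where $d\ge1$. Suppose that $\Pr(Y\subset G)\le2^{1-|Y|}$ for every set $Y$. Then*
$$\mathbb E\,e^{\gamma|G\cap G'|}\le1+C\gamma d\qquad\text{for }0\le\gamma\le1/(100d).$$

**Proof.** Let $t\ge1$ and let $N$ have at most $td$ points. There are at most $(et)^d$ traces on $N$, so a union bound gives
$$\Pr(|G\cap N|\ge j)\le2(et)^d2^{-j}\qquad(j\ge0).\tag{2}$$
Integrating this tail yields $\mathbb E|G\cap N|\le Cd\log(et)$.

Order the points so that their probabilities $q_1\ge q_2\ge\cdots$ of lying in $G$ are nonincreasing. Taking $N$ to be the first $i\ge d$ points gives $iq_i\le Cd\log(ei/d)$. Hence $q_i^2\le C(d/i)^{3/2}$.

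Now let $s\ge8$ and $t=2^{s/4}$. Let $N$ consist of the points of index at most $td$. By (2),
$$\Pr(|G\cap N|\ge sd/2)\le2\big(e2^{-s/4}\big)^d\le2e\,2^{-s/4}.$$
On the remaining points,
$$\mathbb E\,|(G\cap G')\setminus N|=\sum_{i>td}q_i^2\le Cd\,t^{-1/2}=Cd\,2^{-s/8}.$$
Markov's inequality therefore gives $\Pr(|G\cap G'|\ge sd)\le C2^{-s/8}$. After enlarging $C$, this holds for all $s\ge0$. Finally,
$$\mathbb E\,e^{\gamma|G\cap G'|}\le1+\gamma d\int_0^\infty e^{s/100}\,C2^{-s/8}\,ds,$$
and the integral converges. ∎

**Proof of Theorem 1.** Let $c_1\le0.01$ be a universal constant, fixed in Step 3. Put $c_0=10^{-4}c_1$ and $\lambda=c_1\min\{1,b/d\}$.

Choose $z$ and a set $W$ not containing $z$ that is shattered by $\mathcal O_z^k$ and has size $m\ge v(k)-1$. The hypothesis gives $m\ge v(k)/2$ and $\lambda m\ge5000n$. Let $\mu=\mu_{z,W}$, and let $\mathcal T$ be the family of traces of $\mathcal O_z$ on $W$. Every subset of $W$ is a union of at most $k$ members of $\mathcal T$.

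Suppose, for a contradiction, that $\mathbf A$ has expected loss at most $\epsilon=10^{-4}\min\{1,b/k\}$ on every domain. For $G\subset U\subset W$, define weights
$$\omega_{U,G}=1\ \text{ on }W\setminus U,\qquad \omega_{U,G}=1/b\ \text{ on }U\setminus G,\qquad \omega_{U,G}=0\ \text{ on }G.$$
In Steps 1–3 we fix $U$ with $|U|\le m/10$ and let $P_{U,G}$ be the distribution proportional to $\omega_{U,G}$.

**Step 1: the algorithm misses few points of each region.** For $G\in\mathcal T$ with $G\subset U$, let
$$M_G=\big\{x\in G:\ \mathbb E_{S\sim P_{U,G}^n}\,\rho_{\mathbf A(S)}(x)>1/5\big\}.$$
We claim that $|M_G|\le10^{-3}m/k$. Assume that $M_G$ is nonempty. Let $Q$ put mass $\min\{b/m,1/(4|M_G|)\}$ on each point of $M_G$, mass $1/(bm)$ on each point of $G\setminus M_G$, and the rest on $z$.

Any member of $\mathcal O_z$ with trace $G$ separates $(P_{U,G},Q)$. Condition (1) also holds. Indeed, $Q(z)\ge1/2$, the values of $mQ$ on $G$ lie in $[1/b,b]$, and the values of $mP_{U,G}$ on $W\setminus G$ lie in $[1/b,10/9]$.

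Since $P_{U,G}(y)\ge1/m$ on $W\setminus U$, every $r$ satisfies
$$L(r;P_{U,G},Q)\ge\sum_{x\in M_G}Q(x)\big(\rho_r(x)-1/10\big).$$
Taking expectations gives $\epsilon\ge\frac1{10}\min\{b|M_G|/m,1/4\}$. As $\epsilon<1/40$, the claim follows.

**Step 2: most points lie in a spread family of regions.** Say that $V\subset U$ *catches* $x$ if there is $G\in\mathcal T$ with $G\subset V$ and $x\in G\setminus M_G$. Every $V$ is a union of at most $k$ traces. By Step 1, it catches all but at most $10^{-3}m$ of its points.

Let $V$ be a uniformly random subset of $U$. Call $x\in U$ *good* if $\Pr(V\text{ catches }x\mid x\in V)\ge1/2$. A point that is not good is an uncaught member of $V$ with probability at least $1/4$. So at most $0.004m$ points of $U$ are not good.

Fix a good $x$. Condition $V$ on catching $x$, and let $G$ be a witness chosen by a fixed rule. Write $\nu$ for the law of $G$. Since $G\subset V$,
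$$\nu(Y\subset G)\le2^{1-|Y|}\qquad\text{for all }Y\subset U\setminus\{x\}.\tag{3}$$

**Step 3: a spread region is undetectable.** Let $\Pi_{U,G}$ be the law of independent Poisson counts on $W$ with means $\lambda\omega_{U,G}(y)$. Given the counts, order the resulting points uniformly at random and run $\mathbf A$ on the first $n$. If there are fewer than $n$ points, output a constant function. Let $\bar\rho(x)$ be the conditional expectation of $\rho_r(x)$ for this output $r$, given the counts. This defines one function of the counts, the same for all $U$ and $G$, with $\sum_x\bar\rho(x)=m/2$.

The total count has mean at least $0.9\lambda m\ge4500n$, so it is below $n$ with probability at most $0.01$. Otherwise the first $n$ points have law $P_{U,G}^n$. Hence $\mathbb E_{\Pi_{U,G}}\bar\rho(x)\le0.21$ for every $G$ in the support of $\nu$.

Put $\gamma=\lambda/b\le c_1/d$. The likelihood ratio of $\Pi_{U,G}$ to $\Pi_{U,\emptyset}$ is $e^{\gamma|G|}$ times the indicator that all counts on $G$ vanish. The product of the ratios for $G$ and $G'$ therefore has expectation $e^{\gamma|G\cap G'|}$. By (3), Lemma 1 applies to $G\setminus\{x\}$, and so
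$$\chi^2\big(\mathbb E_{G\sim\nu}\Pi_{U,G}\,\big\|\,\Pi_{U,\emptyset}\big)=\mathbb E_{G,G'\sim\nu}\,e^{\gamma|G\cap G'|}-1\le e^{c_1}(1+Cc_1)-1.$$
Fix $c_1$ so that this is at most $10^{-4}$. The total variation distance is then at most $0.01$. Therefore
$$\mathbb E_{\Pi_{U,\emptyset}}\bar\rho(x)\le0.22\qquad\text{for every good }x\in U.\tag{4}$$

**Step 4: the algorithm cannot locate $U$.** Now include each point of $W$ in $U$ independently with probability $1/20$. Draw counts from $\Pi_{U,\emptyset}$, which is defined for every $U$. Let $\Sigma=\mathbb E\sum_{x\in U}\bar\rho(x)$.

Chebyshev's inequality gives $\Pr(|U|>m/10)\le20/m$. By Step 2 and (4),
$$\Sigma\le0.22\cdot\frac m{20}+0.004m+20=0.015m+20.$$
On the other hand, the counts remain independent after averaging over $U$. Conditioning on $x\in U$ changes only the law of the count at $x$. That count is zero with probability at least $1-\lambda$, with or without the conditioning. So the joint law moves by at most $\lambda$ in total variation, and
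$$\Sigma\ge\frac1{20}\sum_{x\in W}\big(\mathbb E\bar\rho(x)-\lambda\big)\ge0.0245m.$$
Since $m\ge5000$, the two bounds contradict each other. ∎

## Appendix C. Proof of Theorem 2

Let $m=1+\lceil4n/(\theta\log n)\rceil$. Since $v$ is unbounded, there are a point $z$ and an $m$-point set $W$ not containing $z$ that is shattered by some $\mathcal O_z^k$. In particular, every singleton of $W$ is a trace of $\mathcal O_z$. Put $\mu=\mu_{z,W}$ and $\beta=\min\{b/m,1/2\}$. For $x\in W$, the pair
$$P_x=\mathrm{Unif}(W\setminus\{x\}),\qquad Q_x=\beta\delta_x+(1-\beta)\delta_z$$
is realizable and satisfies (1).

Draw $x$ uniformly, then $S\sim P_x^n$, and let $V=W\setminus S$. Given $S$, the point $x$ is uniform on $V$. By symmetry, $V$ is a uniform subset given its size.

Given $x$, each other point is unseen with probability at least $e^{-2n/(m-1)}\ge n^{-\theta/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, $|V|\ge n^{1-\theta/2}/\log n$ with probability $1-o(1)$.

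**First**, we prove part 1. The number $N$ of distinct functions $\rho_r$ on $W$ with $r\in\mathcal R'$ satisfies $\log N\le n^{1-\theta}\log(m^2+1)$, by Fact 1. Each of them has mean $1/2$ on $W$. Given $|V|$, its mean on $V$ is sub-Gaussian with variance proxy $1/(4|V|)$ (Hoeffding, 1963, sampling without replacement). The maximal inequality gives
$$\mathbb E\,\rho_{\mathbf A(S)}(x)\ \ge\ \mathbb E\min_{r\in\mathcal R'}\frac1{|V|}\sum_{y\in V}\rho_r(y)\ \ge\ \frac12-\mathbb E\min\Big\{\frac12,\sqrt{\frac{\log N}{2|V|}}\Big\}=\frac12-o(1).$$
Since $L(r;P_x,Q_x)\ge\beta(\rho_r(x)-1/m)$, the average loss is at least $\beta/4$ for $n\ge n_0(\theta)$.

**Second**, we prove part 2. Suppose that the classifier rejects a fraction $\alpha$ of $V$. Its conditional expected risk is at least $\alpha(|V|-1)/m+(1-\alpha)\beta$. This is at least $1/m$ whenever $|V|\ge2$.

**Third**, we prove the converse. Let $H$ be a separating region. Choose a region $\widehat G$ disjoint from $S$ whose $\mu$-measure is within $1/n$ of the supremum. Almost surely $H$ is a candidate, and $P\ge(2/b)\mu$ outside $H$. Hence
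$$\mu(H\setminus\widehat G)\le\mu(\widehat G\setminus H)+\frac1n,\qquad \mu(\widehat G\setminus H)\le\frac b2P(\widehat G).\tag{5}$$
Rejecting $\widehat G$ thus has risk at most $(1+b^2)P(\widehat G)+2b/n$. This risk also bounds the loss of any $r\in\mathcal R$ that has $\widehat G$ as a sublevel set. Fact 2 completes the proof. ∎

## Appendix D. Proof of Theorem 3

Let $H\in\mathcal G$ separate $(P,Q)$, and write $w(k)=\mathrm{VC}(\mathcal G^k)\ge1$.

**Step 1: OOD points are covered early.** Almost surely, $H$ is a candidate at every step, for every subsample $T$. Therefore
$$\int_H\kappa_T\,d\mu=\sum_{j\ge0}\mu\big(H\setminus B_j(T)\big)\le2\sum_{j\ge0}\mu\big(B_{j+1}(T)\setminus B_j(T)\big)\le2.$$
The median of nonnegative numbers is at most twice their mean. Thus $\int_H\kappa\,d\mu\le4$, and
$$\int\kappa\,dQ\le8b.\tag{6}$$

**Step 2: ID points are covered late.** Let $F(k)=P(\kappa\le k)$. The set $\{\kappa\le k\}$ is exactly the majority vote of $B_k(T_1),\dots,B_k(T_M)$. So Fact 3 applies, for each $k$, to the family $\mathcal G^k$ and the rule $B_k$.

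Put $k_i=2^i\lceil b\rceil$ and $Z=\sup_{i\ge0}2^{-i}F(k_i)$. For $s>0$, apply Fact 3 at $k_i$ with $\delta=2^{-i-1}e^{-s}$. With probability at least $1-e^{-s}$,
$$F(k_i)\le\min\Big\{1,\ C\,\frac{w(k_i)+i+1+s}n\Big\}\qquad\text{for all }i\ge0.$$
Multiply by $2^{-i}$ and integrate the tail. This gives
$$\mathbb EZ\le C\sup_{i\ge0}2^{-i}\min\{1,w(k_i)/n\}+C/n.$$
The last term is absorbed by the term $i=0$, and $2^{-i}\le2b/k_i$. So $\mathbb EZ$ satisfies the bound in the theorem.

**Step 3: combining the two.** Given $k$, take the least $i$ with $k_i\ge k$. Then $F(k)\le2^iZ\le(1+2k/b)Z$. By (6),
$$L(r;P,Q)\le\int F(\kappa(x))\,dQ(x)\le17Z.\qquad∎$$

## Appendix E. Proof of Theorem 4

**The general upper bound.** Fix $\mu$ and let $\mathcal G=\{G\in\mathcal O:\mu(G)\ge1/(2b)\}$. It contains the separating region of every pair in the one-sided space. By Fact 2, $\mathcal G\subset\mathcal O_{z_1}\cup\dots\cup\mathcal O_{z_s}$ for some $s\le Cdb\log(2b)$. A member of $\mathcal G^k$ is a union of one member from each $\mathcal O_{z_i}^k$, so Fact 1 gives
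$$\mathrm{VC}(\mathcal G^k)\le Cs\log(2s)\,v(k).\tag{7}$$
Theorem 3 now yields
$$\mathcal E_n\le\mathcal E_n^+=O(\Lambda_n/n).\tag{8}$$

**Proof of the First Result.** Fix $\mu$. Let $\mathcal G$ now consist of the regions $G$ for which both $G$ and its complement have measure at least $1/(2b)$. It contains the separating region $H$ of every pair in the density-based space.

By Fact 2, some set of $s=O(1)$ points meets every such $G$ and its complement. Consider a witness that the star number of $\mathcal G$ is at least $m$. Classify each index $i$ by a net point in $G_i$, a net point outside $G_i$, and whether $y_i\in G_0$. The largest class is a star of size at least $m/(2s^2)$. Hence the star number is at most some $\mathfrak s$ that does not depend on $\mu$.

Choose $\widehat G$ as in Appendix C, but within $\mathcal G$. By (5), $\Delta:=\mu(H\triangle\widehat G)\le bP(\widehat G)+1/n$. Fact 4(b) gives $\mathbb E\Delta^2=O(n^{-2})$. Define
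$$\psi(x)=\inf\{\mu(G\triangle\widehat G):G\in\mathcal G,\ x\in G\triangle\widehat G\},$$
with $\psi(x)=2$ if there is no such $G$. Output $r=-\psi$ on $\widehat G$ and $r=\psi$ elsewhere.

Then $r\le\Delta$ on $H$ and $r\ge-\Delta$ outside $H$. So both points of a misranked or tied pair lie in $\{\psi\le\Delta\}$. By Fact 4(a) with $t\downarrow\Delta$, this set has measure at most $\mathfrak s\Delta$. Since $P,Q\le2b\mu$, the loss is at most $(2b\mathfrak s\Delta)^2$. Thus $\mathcal E_n=O(n^{-2})$.

For tightness, take four points $z,z',y_1,y_2$, let $H_i=\{z,y_i\}$, and let $\mathcal R=\{-\mathbf 1_{H_1},-\mathbf 1_{H_2}\}$. Put $\mu(y_i)=1/(4n)$ and $\mu(z)=\mu(z')$. Let $Q_i$ and $P_i$ be the restrictions of $2\mu$ to $H_i$ and to its complement. With probability at least $1/2$, the sample contains only $z'$. The two losses of any fixed $r$ sum to at least $(2n)^{-2}$, so $\mathcal E_n\ge1/(16n^2)$.

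**Proof of the Second Result.** *First*, we show that $\mathcal E_n=\Omega(1/n)$. If stars of the first type are arbitrarily large, then $v(k)\ge k$, and Theorem 1 applies with $k=\lceil dn/c_0\rceil$.

Otherwise, take a star of the second type with $|W|=m=2n$, and set
$$\mu=\mu_{z',W},\qquad P_y=\tfrac1m\delta_y+\big(1-\tfrac1m\big)\delta_{z'},\qquad Q_y=\mathrm{Unif}(W\setminus\{y\}).$$
These pairs are realizable and satisfy (1). With probability at least $1/2$, the sample contains only $z'$. Any fixed $r$ has loss at least $1/(2m)$ on average over $y$. Hence $\mathcal E_n\ge1/(8n)$.

*Second*, we treat the running maximum. The upper bound follows from (8), because $\Lambda_n$ is nondecreasing. For the lower bound, fix $k$ and let $m=\lfloor(c_0/d)\min\{n,v(k)\}\rfloor$. If $m\ge1$, Theorem 1 gives $m\mathcal E_m=\Omega(\min\{n,v(k)\}/k)$. If $m=0$, then $\min\{n,v(k)\}/k\le d/c_0$, and the bound $\mathcal E_1=\Omega(1)$ suffices. Now take the supremum over $k$.

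*Third*, we show that $n\mathcal E_n^+=\Omega(\Lambda_n)$. Fix $k$ and let $m=\min\{n,v(k)-2\}$. Since $n\mathcal E_n^+=\Omega(1)$, we may assume $m\ge2$. Choose $z$ and a set $W\cup\{y_0\}$ of $m+1$ other points shattered by $\mathcal O_z^k$. Let $\mu=\mu_{z,W}$.

Draw $U\subset W$ uniformly. Let $P_U$ put mass $1/(2n)$ on each point of $W\setminus U$ and the rest on $y_0$. By shattering, $U$ is covered by at most $k$ regions in $\mathcal O_z$ that are $P_U$-null. For each such region $G$, let $Q_G$ put mass $1/(2m)$ on each point of $G\cap W$ and the rest on $z$. The pairs $(P_U,Q_G)$ lie in the one-sided space, and the losses of any $r$ on them sum to at least
$$\frac1{4nm}\sum_{x\in U}\ \sum_{y\in W\setminus U}\ell_r(y,x).$$
Consider two points of $W$. With probability at least $1/4$, exactly one lies in $U$ and neither is sampled. Given this event and $S$, each is equally likely to be the one in $U$. So each pair contributes at least $1/8$ to the expected double sum. Hence $k\,\mathcal E_n^+\ge(m-1)/(64n)$. Taking the supremum over $k$ and using (8) completes this part.

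**Proof of the Third Result.** Condition 1 makes $v$ unbounded, so $k_n=\min\{k:v(k)\ge n\}$ exists. For $k<k_n$,
$$\frac{v(k)}k\le C_0\frac{v(k_n-1)}{k_n-1}\le\frac{2C_0n}{k_n}.$$
For $k\ge k_n$, we have $n/k\le n/k_n$. Hence $\Lambda_n\le2C_0n/k_n$, and (8) gives the upper bound.

For $k=\lceil C_0d/c_0\rceil k_n$, Condition 1 gives $v(k)\ge dn/c_0$. Theorem 1 then gives $\mathcal E_n=\Omega(1/k_n)$. ∎

## Appendix F. Proof of Theorem 5

For linear scores, the nontrivial regions are the halfspaces, and $d=p+1$. Let $w(k)=\mathrm{VC}(\mathcal O^k)$. We use the following known bounds.

- For $p\in\{2,3\}$, we have $k\le w(k)\le4k$. The lower bound comes from points in convex position. The upper bound is due to Dobkin and Gunopulos (1995).
- For $p\ge4$, we have $cpk\log(2k)\le w(k)\le Cpk\log(2k)$. The lower bound is due to Csikós et al. (2019), and the upper bound to Blumer et al. (1989).

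Shattering a finite set uses finitely many halfspaces. Choose a direction $a$ that is parallel to none of their boundaries. For large $t$, each of them contains $ta$ or $-ta$. The argument for (7), with $s=2$, gives $v(k)\ge c\,w(k)$.

**First**, let $p\in\{2,3\}$. Theorem 3 gives $\mathcal E_n^+\le Cb/n$. Theorem 1 with $k=\lceil Cn\rceil$ gives $\mathcal E_n\ge c\min\{1,b/n\}$.

**Second**, let $p\ge4$ and $u=n/p$. In Theorem 3, the terms with $k\le u$ are at most $Cb\log(2+u)/u$, and the other terms are at most $Cb/u$. This proves the upper bound.

For the lower bound, take $k=\lceil C_1u/\log(2+u)\rceil$ with $C_1\ge1$. Then $\log(2k)\ge c\log(2+u)$, so $v(k)\ge cC_1n$. Theorem 1 applies once $C_1$ is a large enough multiple of $\max\{1,d/b\}$. If $b\ge p$, then $C_1$ can be chosen universal.

**Third**, consider a network-based space. A single path of ReLU units computes $g(x)=\max\{0,\langle a,x\rangle+t\}$, and $\{g\le0\}$ is an arbitrary closed halfspace. For the network output $(g,0,\dots,0)$, each of the three scores is strictly increasing in $g\ge0$. So $\mathcal O$ contains all closed halfspaces, and the lower bound above applies.

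These spaces have $d<\infty$ by Propositions 1 and 2 of Fang et al. (2024). Rescaling the first layer removes the boundedness assumption made there. Theorem 3 gives the upper bound. ∎

## Appendix G. Proof of Theorem 6

The upper bound needs a routine consequence of the rectangle decomposition of Aronov et al. (2010). We prove it for completeness.

**Lemma 2.** *Unions of $K$ axis-parallel rectangles in the plane have VC dimension at most $CK\log\log(16K)$.*

**Proof.** Suppose that $m\ge16$ points are shattered. Adjusting the rectangles and perturbing the points, we may assume that all coordinates are distinct. Build a balanced binary tree on the points in horizontal order. A *piece* is the part of a prefix or suffix of a node that lies in a horizontal strip. A horizontal interval of two or more points splits, at the lowest node containing it, into a suffix of one child and a prefix of the other. So the trace of a rectangle is a union of at most two pieces.

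Consider a piece of size $j$ that comes from a prefix of a given node. Once its rightmost point is fixed, it is a run of $j$ vertically consecutive points in the prefix ending there, and it contains that point. This leaves at most $j$ choices. Suffixes are symmetric. In total, there are at most $Cjm\log m$ pieces of size $j$.

Let $V$ be a uniformly random subset of the points. The pieces of size greater than $j_0$ that lie inside $V$ cover, in expectation, at most $Cm\log m\sum_{j>j_0}j^22^{-j}$ points. This is at most $m/4$ for some $j_0\le C\log\log m$. Since $V$ is a union of at most $2K$ pieces, $m/2\le m/4+2Kj_0$. Solving for $m$ proves the lemma. ∎

**Upper bound.** Every region is a union of at most $J$ rectangles, so $\mathrm{VC}(\mathcal O^k)\le CJk\log\log(16Jk)$. In Theorem 3, the terms with $k\le n$ are $O((\log\log n)/n)$, and the other terms are $O(1/n)$.

**Lower bound.** Let $\mu$ be uniform on $\mathcal X$, let $I=[0,1)^2$, and let $n$ be large. Put $h=\lceil\sqrt{\log n}\rceil$. Let $N$ be the least multiple of $h^h$ with $N\ge2n/\log h$, and put $t=1/N$. Since $h^h=n^{o(1)}$,
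$$nt\le\tfrac12\log h,\qquad t\sim\frac{\log\log n}{4n}.$$

For $i=1,\dots,h$, partition $I$ into a grid with $h^i$ columns and $N/h^i$ rows. Every cell has area $t$. Cells from grids $i<j$ overlap in area at most $h^{-j}\cdot h^i/N\le t/h$.

For a cell $R$, let $P_R$ be uniform on $I\setminus R$. Let $Q_R$ have Lebesgue density $b$ on $R$ and $1-bt$ on $\mathcal X\setminus I$. The density $f$ takes the values $1/(1-t)$, $b$ and $1-bt$, all in $[1/b,b]$. A tree with six leaves realizes the pair, since one split isolates $I$ and four more isolate $R$.

Let $R_i(x)$ be the cell of grid $i$ that contains $x$. Put $\Pi_x=\frac1h\sum_iP_{R_i(x)}^n$ and $\Pi=\mathrm{Unif}(I)^n$. If two cells overlap in area $a$, the product of their likelihood ratios has $\Pi$-expectation $\big((1-2t+a)/(1-t)^2\big)^n$. This equals $(1-t)^{-n}\le h^{2/3}$ for equal cells, and it is at most $e^{4nt/h}$ for cells of different grids. Hence, uniformly in $x$,
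$$\chi^2(\Pi_x\,\|\,\Pi)\le h^{-1/3}+e^{2(\log h)/h}-1=o(1).$$

Define $\rho_r(x)=\int_I\ell_r(y,x)\,dy$. Then $\int_I\rho_r=1/2$ and $L(r;P_R,Q_R)\ge b\int_R(\rho_r(x)-t)\,dx$. Averaged over all $hN$ cells, the expected loss of any algorithm is therefore at least
$$bt\int_I\big(\mathbb E_{\Pi_x}\rho_{\mathbf A(S)}(x)-t\big)\,dx\ \ge\ bt\Big(\mathbb E_\Pi\int_I\rho_{\mathbf A(S)}(x)\,dx-o(1)\Big)=\Big(\frac18-o(1)\Big)\frac{b\log\log n}n.\qquad∎$$
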